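# GLOBAL OPTIMALITY IN INDUCTIVE MATRIX COMPLETION AT A NEAR-OPTIMAL SAMPLE SIZE, FOR EVERY CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Inductive matrix completion (IMC) recovers a rank-$r$ matrix from a few entries and from known row and column features of dimension $d$. For general incoherent features, published landscape guarantees need either order $d^2$ entries or at least as many entries as the matrix has rows. We give an explicit factorized objective for which $O(rd\log d\cdot\log(r\log d))$ entries suffice when the features and the target have bounded incoherence. All its local minima are global and exact, and its saddle points have negative curvature bounded away from zero by an absolute constant. The sample size depends on neither the condition number nor the size of the matrix, and it is within a factor $\log(r\log d)$ of the information-theoretic limit. The objective adds $O(r)$ slack columns to the factors. These columns reweight the residuals and vanish at every local minimum.

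*Index Terms*— inductive matrix completion, nonconvex landscape, strict saddle, null space property

## 1. INTRODUCTION

In IMC [1, 2] the unknown matrix is $M^*=XW^*Y^T\in\mathbb R^{n_1\times n_2}$. The feature matrices $X,Y$ are known, and $W^*\in\mathbb R^{d_1\times d_2}$ has rank $r$ and condition number $\kappa$. Write $n=n_1+n_2$ and $d=d_1+d_2$, and let $\mu_0,\mu_1$ be the incoherence parameters of $M^*$ and of the features.

Convex methods recover $W^*$ from order $\mu_0\mu_1rd$ entries, up to logarithms in $n$ [3]. Ordinary matrix completion is a special case of IMC. There, order $\mu_0rn\log n$ entries are necessary [4], and they are now known to suffice for nuclear norm minimization [5, 6]. Among factorized methods, projected gradient descent from a spectral initialization succeeds with $O(\kappa^2\mu_0^2\mu_1r^2d\log n)$ entries [7].

Less is known about the global landscape. Ghassemi, Sarwate and Goela [8] used the restricted isometry property (RIP) to show that balanced least squares has only exact local minima and strict saddles. Zilber and Nadler [9] observed that this bound is cubic in $d$ in the usual normalization, and improved it to $O(\mu_1^2d_1d_2\log n)$. The guarantee of Chen, Li and Ma [10] needs at least order $n$ entries. McRae [11] obtains $O(rd\log d)$ for plain least squares when the features have bounded sub-Gaussian norm. Incoherent features can have sub-Gaussian norm polynomial in $d$, as they do in ordinary completion. For that problem the known landscape bounds are at least quadratic in $r$ and $\kappa$ [12, 13].

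We prove the three conclusions of [8], for arbitrary incoherent features, from

$$O\big(\mu_0\mu_1\,rd\,\log(\mu_1d)\,\log(\mu_0r\log(\mu_1d))\big)$$

entries. Our setting differs from [8, 9] in two ways. First, the objective is reweighted and has $O(\mu_0r)$ extra columns. Second, the target is fixed and incoherent. Some such restriction on the target is necessary below order $d_1d_2$ entries, as identity features and a target with one nonzero entry show.

The proof replaces RIP by a null space property that holds uniformly over a family of weights. It draws on several earlier ideas. Weight decay represents the nuclear norm [14], and dividing residuals by a learned scale is familiar from scaled regression [15]. Second-order conditions of wide factorizations are used to obtain approximate dual feasibility in [16, 17]. Our sampling lemma combines level-set decompositions [18], matrix entropy projections [19] and a PAC-Bayesian change of measure [20]. Burstein, Iosevich and Krause [21] use an entropy potential for the related Fourier RIP problem.

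## 2. PROBLEM MODEL

**Notation and Definitions.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_*$ for the nuclear norm. The rows of $X,Y$ are $x_i^T,y_j^T$. The symbol $\mathbb E$ averages over independent uniform rows $(x,y)$, and $\hat{\mathbb E}$ averages over the $m$ observed pairs. Let $W^*=P\Sigma Q^T$ be a compact SVD, and put $H_\perp=(I-PP^T)H(I-QQ^T)$. Set

$$\alpha=\mu_0r,\qquad L=\mu_1d,\qquad \mu_1\ge1 .$$

**Definition 1.** *The sample has the weighted null space property (WNSP) with constant $C_0\ge1$ if, for all $H\in\mathbb R^{d_1\times d_2}$, $\Gamma_1,\Gamma_2\succeq0$ and $s>0$,*

$$\|P^THQ\|_*\le\Theta/4\qquad\text{and}\qquad\|H\|_*\le3\sqrt{L/\alpha}\;\Theta,$$

*where*

$$\Theta=\|H_\perp\|_*+\operatorname{tr}\Gamma_1+\operatorname{tr}\Gamma_2+s+C_0\alpha\,\hat{\mathbb E}\frac{(x^THy)^2}{x^T\Gamma_1x+y^T\Gamma_2y+s}.$$

**Inductive Matrix Completion.** The variables are main factors of any width $p\ge r$ and slack factors of width $k$:

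$$B=\begin{pmatrix}U\\V\end{pmatrix}\in\mathbb R^{d\times p},\qquad S=\begin{pmatrix}\tilde U\\\tilde V\end{pmatrix}\in\mathbb R^{d\times k}.$$

Put $H=UV^T+\tilde U\tilde V^T-W^*$, so that $x^THy$ is the residual at an observed entry. For a constant $\varepsilon>0$ and a smoothing parameter $\eta\ge0$, define

$$f_\eta(B,S)=\hat{\mathbb E}\frac{(x^THy)^2}{w(x,y)}+\|B\|_F^2+(1+\varepsilon^2)\|S\|_F^2, \tag{1}$$

$$w(x,y)=\frac{\varepsilon^3}{\alpha}\Big(\|\tilde U^Tx\|^2+\|\tilde V^Ty\|^2+\|S\|_F^2+\eta\Big).$$

The function is smooth except where $\eta=0$ and $S=0$. There its first term is defined as $0$ if all observed residuals vanish, and as $+\infty$ otherwise. The value and gradient cost $O(md(p+k))$ operations. No singular value of $W^*$ enters the parameters.

**Assumption 1** (Side information). *We have $X^TX=n_1I$ and $Y^TY=n_2I$. For all $i,j$,*

$$\|x_i\|^2,\ \|y_j\|^2\le L,\qquad\|P^Tx_i\|^2,\ \|Q^Ty_j\|^2\le\alpha .$$

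Necessarily $\alpha\ge r$, and we take $\alpha\le L$ without loss of generality.

**Assumption 2** (Sampling model). *The $m$ observed index pairs are independent and uniform on $[n_1]\times[n_2]$.*

## 3. GEOMETRIC ANALYSIS

**Theorem 1.** *There are absolute constants $\varepsilon,c,C>0$ with the following property. Let Assumptions 1 and 2 hold, let $p\ge r$ and $k\ge C\alpha$, and let*

$$m\ge C\,\alpha L\,\log(eL)\,\log\big(e\alpha\log(eL)\big). \tag{2}$$

*Then, with probability at least $1-2\exp(-cm/(\alpha L))$:*

*i) Every local minimum of $f_0$ is global.*

*ii) Every local minimum of $f_0$ has $S=0$ and $UV^T=W^*$.*

*iii) Every critical point of $f_0$ with $S\neq0$ has $\lambda_{\min}(\nabla^2f_0)<-\varepsilon^3$. From every nonoptimal point with $S=0$ and finite value, $f_0$ decreases quadratically along a smooth curve.*

*iv) For every $\eta>0$, every critical point of $f_\eta$ with $\nabla^2f_\eta\succeq-\varepsilon^3I$ satisfies $\|UV^T-W^*\|_*\le\sqrt{L/\alpha}\,\eta$.*

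The argument uses two kinds of directions. Perturbing the slack columns bounds the spectral norm of the loss gradient, because the weights limit the curvature in those directions. Rotating a slack column into the main factors then shows that the slack is small. Theorem 2 makes this precise for a fixed sample, and Theorem 3 verifies its hypotheses.

**Theorem 2.** *Suppose the WNSP holds with constant $C_0$, and that $\hat{\mathbb E}xx^T\preceq2I$ and $\hat{\mathbb E}yy^T\preceq2I$. If $\varepsilon\le1/(2000C_0)$, $p\ge r$ and $k\ge8\alpha/\varepsilon^6$, then i)–iv) hold.*

*Proof.* Define

$$R_\pm=\tfrac1{\sqrt2}\begin{pmatrix}P\\\pm Q\end{pmatrix},\quad B^*=R_+(2\Sigma)^{1/2},\quad N^*=B^*B^{*T},\quad N=BB^T+SS^T,$$

$$\tau=\operatorname{tr}N-\operatorname{tr}(R_+^TNR_+),\qquad h=\|P^THQ\|_*,\qquad b=\|S\|_F^2 .$$

Direct multiplication gives

$$R_+^TNR_+-2\Sigma=R_-^TNR_-+P^THQ+Q^TH^TP,$$

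and $0\le\operatorname{tr}(R_-^TNR_-)\le\tau$. Take a polar decomposition $R_+^T[B\ S]=(R_+^TNR_+)^{1/2}O$ with $OO^T=I_r$, and set $\Delta=[\Delta_1\ \Delta_2]=[B\ S]-B^*O$. Then

$$\operatorname{tr}N-\operatorname{tr}N^*\ge\tau-2h,\qquad\|\Delta\|_F^2\le2\tau+2h,\qquad\|H_\perp\|_*\le\tau/2. \tag{3}$$

The first bound follows by taking traces. For the second, note that

$$\|\Delta\|_F^2=\tau+\|(R_+^TNR_+)^{1/2}-(2\Sigma)^{1/2}\|_F^2,$$

and use the Powers–Størmer inequality $\|A_1^{1/2}-A_2^{1/2}\|_F^2\le\|A_1-A_2\|_*$ for $A_1,A_2\succeq0$. The third follows from $\|Z_1Z_2^T\|_*\le(\|Z_1\|_F^2+\|Z_2\|_F^2)/2$.

In Steps 1–4, let $(B,S)$ be a critical point with $b+\eta>0$ and $\nabla^2f_\eta\succeq-\varepsilon^3I$. Along any smooth curve through it with velocity $Z$, the coefficient of $t^2$ in $f_\eta$ is at least $-\frac{\varepsilon^3}2\|Z\|_F^2$. Put

$$A_0=\frac12\begin{pmatrix}0&xy^T\\yx^T&0\end{pmatrix},\qquad K_0=\begin{pmatrix}xx^T&0\\0&yy^T\end{pmatrix},\qquad T=\frac{\varepsilon^3}\alpha(K_0+I),$$

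$$\zeta=\frac{x^THy}{w},\qquad G=2\hat{\mathbb E}[\zeta A_0],\qquad F=\hat{\mathbb E}[\zeta^2T],\qquad D=\hat{\mathbb E}[\zeta^2w].$$

Since $w=\langle T,SS^T\rangle+\varepsilon^3\eta/\alpha$, we have $\langle F,SS^T\rangle\le D$. Stationarity reads

$$(I+G)B=0,\qquad(I+G+\varepsilon^2I-F)S=0. \tag{4}$$

We compute second derivatives from the following identity, in which $\zeta=a/w$:

$$\frac{(a+a')^2}{w+w'}=\frac{a^2}w+2\zeta a'-\zeta^2w'+\frac{(a'-\zeta w')^2}{w+w'}. \tag{5}$$

*Step 1: perturbing the slack.* Let $u=(u_1;u_2)$ be a unit vector, and add $tu$ to the $l$-th column of $S$. Let $\dot a_l$ and $\dot w_l$ be the derivatives of the residual and of the weight. By Cauchy–Schwarz,

$$\sum_l\dot a_l^2=\|\langle u_1,x\rangle\tilde V^Ty+\langle u_2,y\rangle\tilde U^Tx\|^2\le\frac{\alpha w}{\varepsilon^3}u^TK_0u,\qquad\sum_l\dot w_l^2\le4w\,u^TTu .$$

Apply (5), average over $l$, and use $\hat{\mathbb E}K_0\preceq2I$:

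$$-\frac{\varepsilon^3}2\le u^T(I+G+\varepsilon^2I-F)u+\frac{4\alpha}{k\varepsilon^3}+\frac8ku^TFu .$$

Hence $I+G-F/2\succeq-(\varepsilon^2+\varepsilon^3)I$. Conjugation by $\operatorname{diag}(I,-I)$ negates $G$ and fixes $F$. Adding the conjugated inequality to the original one bounds $F$, and we obtain

$$I+G\succeq-(\varepsilon^2+\varepsilon^3)I,\qquad0\preceq F\preceq3I. \tag{6}$$

*Step 2: rotating the slack.* We claim that

$$\varepsilon^2b\le108(\tau+D). \tag{7}$$

The kernel of $R_+^T[B\ S]$ has dimension at least $k$. Choose $k$ orthonormal vectors in it and take the SVD of their lower $k\times k$ block. This yields orthonormal kernel vectors $(e_l\sin\theta_l;\,e'_l\cos\theta_l)$ with $\theta_l\in[0,\pi/2]$, unit vectors $e_l\in\mathbb R^p$, and an orthonormal basis $(e'_l)$ of $\mathbb R^k$. Their images $z_l$ under $[B\ S]$ satisfy $\sum_l\|z_l\|^2\le\tau$.

Fix $l$ and write $u=Be_l$, $v=Se_l'$ and $z=u\sin\theta+v\cos\theta$.

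Suppose $\cos\theta\ge1/2$. By (4), $u^T(\varepsilon^2I-F)v=0$. Using (6),

$$\varepsilon^2\|v\|^2-v^TFv\le2|z^T(\varepsilon^2I-F)v|\le\tfrac12\varepsilon^2\|v\|^2+v^TFv+5\|z\|^2 .$$

Suppose instead $\cos\theta<1/2$. Rotate $(u,v)$ to $(u\cos t-v\sin t,\ v\cos t+u\sin t)$, keeping $B$ fixed on $e_l^\perp$ and $S$ fixed on $e_l'^\perp$. Then $N$ is unchanged, and $SS^T$ changes by $t(uv^T+vu^T)+t^2(uu^T-vv^T)+O(t^3)$. Since $(u^TTv)^2\le w\,u^TTu$, identity (5) gives

$$(\varepsilon^2-\tfrac12\varepsilon^3)\|v\|^2\le(\varepsilon^2+\tfrac12\varepsilon^3)\|u\|^2+3u^TFu+v^TFv .$$

From $u=(z-v\cos\theta)/\sin\theta$ we also have

$$\|u\|^2\le\tfrac83\|z\|^2+\tfrac23\|v\|^2,\qquad u^TFu\le8\|z\|^2+\tfrac23v^TFv .$$

In both cases $\varepsilon^2\|v\|^2\le108\|z\|^2+12v^TFv$. Summing over $l$ proves (7).

*Step 3: comparison with the target.* By (4), $\langle I+G,N\rangle\le D-\varepsilon^2b$. Also $\langle G,N-N^*\rangle=2D$. With (3), these give

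$$\langle I+G,N^*\rangle\le-D-\varepsilon^2b-\tau+2h .$$

On the other hand, $N^*=(B-\Delta_1)(B-\Delta_1)^T+(S-\Delta_2)(S-\Delta_2)^T$. By (4) and (6),

$$\begin{aligned}-\langle I+G,N^*\rangle&\le(\varepsilon^2+\varepsilon^3)\big(\|\Delta_1\|_F^2+\|S-\Delta_2\|_F^2\big)\\&\le(\varepsilon^2+\varepsilon^3)\big((1+\varepsilon)b+(1+\varepsilon^{-1})\|\Delta\|_F^2\big).\end{aligned}$$

The terms $\varepsilon^2b$ cancel, leaving

$$\tau+D\le2h+3\varepsilon^3b+4\varepsilon(\tau+h). \tag{8}$$

*Step 4: applying the WNSP.* Choose $(\Gamma_1,\Gamma_2,s)=2C_0\varepsilon^3(\tilde U\tilde U^T,\tilde V\tilde V^T,b+\eta)$. The denominator in Definition 1 is then $2C_0\alpha w$. By (3) and (7),

$$\Theta\le\tfrac12(\tau+D)+2C_0\varepsilon^3(2b+\eta)\le\tau+D+2C_0\varepsilon^3\eta .$$

Insert $h\le\Theta/4$ and (7) into (8):

$$\tau+D\le(\tfrac12+329\varepsilon)(\tau+D)+(1+2\varepsilon)C_0\varepsilon^3\eta .$$

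Thus $\tau+D\le3C_0\varepsilon^3\eta$, which gives $b\le\eta/6$ and $\Theta\le\eta/4$. For $\eta=0$ this contradicts $b>0$ and proves the first part of iii). For $\eta>0$ it proves iv), because

$$\|UV^T-W^*\|_*\le\|H\|_*+b/2\le\sqrt{L/\alpha}\,\eta .$$

*Step 5: points with zero slack.* Let $\eta=0$, $S=0$ and $f_0<\infty$, so that all observed residuals vanish. The WNSP with $\Gamma_1=\Gamma_2=0$ and $s\downarrow0$ gives $h\le\tau/8$. If $\tau=0$, then $N=N^*$ by (3).

If $\tau>0$, write $B^*=BE+B_\perp$ with $B^TB_\perp=0$. Then $\|B_\perp\|_F^2\le\|\Delta\|_F^2\le9\tau/4$. Consider the curve

$$[B(t)\ \ S(t)]=\big[\sqrt{1-t^2}\,B\ \ \ tB^*\big]\exp\left(t\begin{pmatrix}0&-E\\E^T&0\end{pmatrix}\right),$$

with $S(t)$ padded by $k-r$ zero columns. Along it $N(t)=(1-t^2)N+t^2N^*$, so the observed residuals remain zero. Moreover $S(t)=tB_\perp+O(t^2)$. Therefore

$$f_0(B(t),S(t))=f_0(B,0)-t^2\big(\operatorname{tr}N-\operatorname{tr}N^*-\varepsilon^2\|B_\perp\|_F^2\big)+O(t^3),$$

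and the bracket is at least $\tau/2$ by (3).

A point of infinite value is not a local minimum, since points with $S\ne0$ are dense. Hence every local minimum has $S=0$, $N=N^*$ and value $\operatorname{tr}N^*$. The function $f_0$ is coercive and lower semicontinuous, so it has a global minimum, which must have this value. This proves i), ii) and the rest of iii). □

We now turn to the random sample.

**Theorem 3.** *There are absolute constants $C_0,C,c$ such that, under Assumptions 1 and 2 and condition (2), the following holds with probability at least $1-2\exp(-cm/(\alpha L))$. The sample has the WNSP with constant $C_0$, and $\hat{\mathbb E}xx^T\preceq2I$ and $\hat{\mathbb E}yy^T\preceq2I$.*

*Proof.* We encode the error and the weights together in one positive definite matrix $\rho$, and apply a sampling lemma that is uniform in $\rho$. Write

$$\mathrm{KL}(\rho\|\sigma)=\operatorname{tr}(\rho\log\rho-\rho\log\sigma-\rho+\sigma).$$

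**Lemma 1.** *Let $A(x,y)$ and $K(x,y)$ be symmetric matrices with $0\preceq K\preceq LI$ and $A^2\preceq LK$. For $\rho\succeq0$ put $a_\rho=\langle A,\rho\rangle$ and $g_\rho=1+\langle K,\rho\rangle$, and define $\phi_\rho\ge0$ by*

$$\phi_\rho^2+\phi_\rho\sqrt{g_\rho}=|a_\rho|. \tag{9}$$

*Fix $\sigma\succ0$ of trace one, $\Lambda\ge1$, $u\ge0$ and $m\ge L$. Let $p_0$ be the probability that a sum of $2m$ independent copies of $K$ has norm above $4m$. With probability at least $1-e^{-u}-2p_0$, every $\rho\succ0$ with $\operatorname{tr}\rho\le3$ and $\mathrm{KL}(\rho\|\sigma)\le\Lambda$ satisfies*

$$\mathbb E\phi_\rho^2\le512\,\hat{\mathbb E}\phi_\rho^2+\frac{C_1L\beta}m,\qquad\beta=\Lambda\log\frac{em\log(eL)}L+\log m+u, \tag{10}$$

*where $C_1$ is an absolute constant.*

*Proof of Lemma 1.* We describe each level set of $\phi_\rho$ by a sequence of convex constraints. The increase in relative entropy pays for the length of the description.

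*(a) Two entropy inequalities.* Write $\rho=RR^T$. Then $\|\nabla_Ra\|_F=2\|AR\|_F\le2\sqrt{Lg}$ and $\|\nabla_R\sqrt g\|_F\le\sqrt L$. Differentiating (9) shows that $\phi$ is $2\sqrt L$-Lipschitz in $R$.

Apply the scalar inequality $s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$ to pairs of eigenvalues, weighted by the squared overlaps of the eigenvectors. For $\rho',\hat\rho\succ0$ this gives

$$\mathrm{KL}(\rho'\|\hat\rho)\ge\|\sqrt{\rho'}-\sqrt{\hat\rho}\|_F^2\ge\frac{(\phi_{\rho'}-\phi_{\hat\rho})^2}{4L}. \tag{11}$$

For symmetric $Z$, nonnegativity of $\mathrm{KL}(\rho'\|e^{\log\hat\rho+Z})$ and the Golden–Thompson inequality give

$$\mathrm{KL}(\rho'\|\hat\rho)\ge\langle Z,\rho'\rangle-\langle e^Z-I,\hat\rho\rangle .$$

Take $Z=\lambda T/L$ with $\lambda\ge0$ and $T\in\{A,-A,K\}$. Since $\|T\|\le L$ and $T^2\preceq LK$, we have $e^Z-I-Z\preceq e^\lambda K/L$. Hence

$$L\cdot\mathrm{KL}(\rho'\|\hat\rho)\ge\lambda\langle T,\rho'-\hat\rho\rangle-e^\lambda g_{\hat\rho}. \tag{12}$$

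*(b) Cuts and transcripts.* Fix $2m$ points $(x,y)$, indexed by $t$ and arranged in $m$ pairs, with $\|\sum_tK(t)\|\le4m$. Independent fair coins assign one member of each pair to the *sample* and the other to the *ghost sample*.

Put $v_\ell=2^{-\ell}\sqrt L$ for $\ell\ge1$. A *cut* at point $t$ and level $v$ is one of the closed convex sets

$$\{\rho\succeq0:|a_\rho(t)|\le v\sqrt{g_\rho(t)}+v^2\},$$

$$\{\rho\succeq0:g_\rho(t)\le2^j,\ \pm a_\rho(t)\ge\sqrt8\,v\,2^{j/2}+8v^2\},\qquad0\le j\le\lceil\log_24L\rceil .$$

There are $J=O(\log eL)$ of them. The first is exactly $\{\phi_\rho(t)\le v\}$. On each of the others, $\phi_\rho(t)\ge\sqrt8\,v$. If $\operatorname{tr}\rho\le3$ and $\phi_\rho(t)\ge4v$, then $\rho$ lies in one of the latter, with $j=\lceil\log_2g_\rho(t)\rceil$.

A *transcript* $\omega$ is a finite sequence of cuts and stop symbols. A cut preceded by $\ell-1$ stops has level $v_\ell$. The *estimate* $\hat\rho$ of $\omega$ is the unique minimizer of $\mathrm{KL}(\cdot\|\sigma)$ among positive semidefinite matrices of trace at most $3$ that lie in all its cuts.

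Define a random process on transcripts as follows. With probability $1/2$, append a stop. Otherwise choose $t$ with probability proportional to $g_{\hat\rho}(t)$ and append one of its $J$ cuts uniformly. Halt if the constraints become infeasible. Let $\pi(\omega)$ be the probability of reaching $\omega$. It does not depend on the coins. Note that $\sum_tg_{\hat\rho}(t)\le14m$.

For a transcript ending in its $\ell$-th stop, let $\mathcal S=\{t:\phi_{\hat\rho}(t)\ge2v_\ell\}$ and

$$\chi(\omega)=|\mathcal S\cap\text{ghost}|-3|\mathcal S\cap\text{sample}| .$$

Since $(e^{1/2}+e^{-3/2})/2<1$, the mean of $e^{\chi(\omega)/2}$ over the coins is at most $1$. For each $\ell$, these transcripts have total $\pi$-mass at most $1$. By Markov's inequality and a union bound, with probability at least $1-0.6e^{-u}$,

$$\sum_{\omega\text{ ending in its }\ell\text{-th stop}}\pi(\omega)e^{\chi(\omega)/2}\le e^{\ell+u}\quad\text{for all }\ell\ge1. \tag{13}$$

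*(c) Encoding a given $\rho$.* Let $\rho$ be as in the lemma. At level $v=v_\ell$, call $t$ *wrong* if either

- $\phi_\rho(t)\le v$ and $\phi_{\hat\rho}(t)\ge2v$, or
- $\phi_\rho(t)\ge4v$ and $\phi_{\hat\rho}(t)<2v$.

While more than $L/v^2$ points are wrong, choose one uniformly and append the corresponding cut from (b) that contains $\rho$. Then append a stop. Do this for $\ell=1,\dots,\ell_*=\lceil\log_4m\rceil$. Let $\omega_\ell$ be the transcript up to the $\ell$-th stop, and let $q$ be its law.

All feasible sets contain $\rho\succ0$. All estimates are therefore positive definite, because the derivative of $\mathrm{KL}(\cdot\|\sigma)$ from a singular matrix towards $\rho$ is $-\infty$. Suppose a cut at $t$ changes the estimate from $\hat\rho$ to $\rho'$. First-order optimality of $\hat\rho$ gives

$$\gamma:=\mathrm{KL}(\rho'\|\sigma)-\mathrm{KL}(\hat\rho\|\sigma)\ge\mathrm{KL}(\rho'\|\hat\rho).$$

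The gains $\gamma$ sum to at most $\Lambda$. We claim that

$$v^2\le6L\gamma,\qquad v^2\log_+\frac{v^2}{g_{\hat\rho}(t)}\le7L\gamma. \tag{14}$$

The first bound follows from (11), since $\phi(t)$ changes by at least $(\sqrt8-2)v$. It also shows that the encoding terminates.

For the second bound we may assume $g_{\hat\rho}(t)\le v^2$. If $t$ is wrong in the first way, then $|a_{\hat\rho}|\ge4v^2$, and either $|a_{\rho'}|\le3v^2$ or $g_{\rho'}\ge4v^2$. If it is wrong in the second way, then $|a_{\hat\rho}|\le6v^2$ and $|a_{\rho'}|\ge8v^2$. In every case $\langle T,\rho'-\hat\rho\rangle\ge v^2$ for some $T\in\{A,-A,K\}$. Taking $\lambda=\log(v^2/g_{\hat\rho})$ in (12) gives $\lambda v^2\le L\gamma+v^2\le7L\gamma$, as claimed.

Each stop contributes $\log2$ to $\log(q/\pi)$. Each cut contributes at most

$$\log\Big(\frac{v^2}L\cdot\frac{28Jm}{g_{\hat\rho}(t)}\Big)\le\log\frac{28Jm}L+\log_+\frac{v^2}{g_{\hat\rho}(t)} .$$

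Since $\sum_{\ell'\ge\ell}v_{\ell'}^2\le\frac43v_\ell^2$, (14) shows that on every encoding path

$$\sum_{\ell\le\ell_*}v_\ell^2\log\frac{q(\omega_\ell)}{\pi(\omega_\ell)}\le L+18L\Lambda\log\frac{28Jm}L. \tag{15}$$

*(d) Summing the levels.* On the event (13), Jensen's inequality gives, for every $\rho$,

$$\mathbb E_q\chi(\omega_\ell)\le2\Big(\mathbb E_q\log\frac{q(\omega_\ell)}{\pi(\omega_\ell)}+\ell+u\Big).$$

At most $L/v_\ell^2$ points are wrong at the $\ell$-th stop, so

$$\#\{\text{ghost}:\phi_\rho\ge4v_\ell\}\le3\,\#\{\text{sample}:\phi_\rho>v_\ell\}+\mathbb E_q\chi(\omega_\ell)+4L/v_\ell^2 .$$

Because $\phi_\rho^2\le3L$, we have pointwise

$$\phi_\rho^2\le64\sum_{\ell\le\ell_*}v_\ell^2\mathbf 1\{\phi_\rho\ge4v_\ell\}+\frac{16L}m,\qquad\sum_\ell v_\ell^2\mathbf 1\{\phi_\rho>v_\ell\}\le\frac43\phi_\rho^2 .$$

Combining these bounds with (15) yields, for an absolute constant $C_2$ and all $\rho$ at once,

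$$\sum_{\rm ghost}\phi_\rho^2\le256\sum_{\rm sample}\phi_\rho^2+C_2L\beta. \tag{16}$$

Now draw the $2m$ points independently. Then (16) fails with probability at most $0.6e^{-u}+p_0$. Suppose the sample violates (10), and fix a violating $\rho$. By Chebyshev's inequality, its ghost average is at least $\frac12\mathbb E\phi_\rho^2-6L/m$ with conditional probability at least $3/4$. With $C_1=2C_2+12$, this contradicts (16). Hence (10) fails with probability at most $\frac43(0.6e^{-u}+p_0)$. □

We resume the proof of Theorem 3.

*A norm adapted to the features.* Let $\delta=(100L)^{-2}$. For a family $z=(z_i)_{i\le n_1}$ in $\mathbb R^r$, put

$$|z|=\frac{\sqrt\alpha}{n_1}\sum_i\|z_i\|+\delta\max_i\|z_i\|,$$

and define $|z'|$ in the same way for $z'=(z'_j)_{j\le n_2}$. Let $\nu(H)$ be the minimum of $\|Z\|_*+|z|+|z'|$ over all decompositions

$$H=Z+\frac1{n_1}\sum_ix_iz_i^TQ^T+\frac1{n_2}\sum_jPz'_jy_j^T. \tag{17}$$

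Then $\nu$ is a norm, and $\|H\|_*\le\sqrt{L/\alpha}\,\nu(H)$.

Call a function $\xi(x,y)$ *admissible* if $|\xi|\le\alpha$, $\mathbb E[\xi^2\mid x]\le\alpha$ and $\mathbb E[\xi^2\mid y]\le\alpha$. Let $\psi(H)$ be the supremum of $\mathbb E|\xi\,x^THy|$ over admissible $\xi$. By isotropy, $\langle\Xi,H\rangle=\mathbb E[(x^T\Xi y)(x^THy)]$ for every $\Xi$. We claim that

$$\|P^THQ\|_*\le\psi(H),\qquad\tfrac{49}{50}\nu(H)\le\|H_\perp\|_*+5\psi(H). \tag{18}$$

The first bound holds because $x^TPOQ^Ty$ is admissible whenever $\|O\|\le1$.

For the second, choose $\Xi$ in the dual unit ball of $\nu$ with $\langle\Xi,H\rangle=\nu(H)$. Then $\|\Xi\|\le1$. Call row $i$ *bad* if $\|Q^T\Xi^Tx_i\|>2\sqrt\alpha$, and let $\vartheta$ be the fraction of bad rows. Test $\Xi$ against the family $z$ that equals the unit vector along $Q^T\Xi^Tx_i$ on bad rows and zero elsewhere. This gives $2\sqrt\alpha\,\vartheta\le\sqrt\alpha\,\vartheta+\delta$, so $\vartheta\le\delta$.

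Restricted to the other rows, $\frac12x^T\Xi QQ^Ty$ is admissible. Applying Cauchy–Schwarz on the bad rows,

$$\langle\Xi QQ^T,H\rangle\le2\psi(H)+\sqrt{L\delta}\,\|H\|_F\le2\psi(H)+\nu(H)/100 .$$

The same bound holds for $PP^T\Xi$. The identity $\Xi=\Xi_\perp+\Xi QQ^T+PP^T\Xi-PP^T\Xi QQ^T$ now proves (18).

*The lift.* Let $A$, $K$ and $\sigma$ be block diagonal. Their first blocks are $A_0$, $K_0$ and $I_d/(3d)$. For each row $i$ they have the blocks

$$A_i=\frac{\langle x,x_i\rangle}{2\sqrt\alpha}\begin{pmatrix}0&y^TQ\\Q^Ty&0\end{pmatrix},\qquad K_i=\frac{\langle x,x_i\rangle^2}LI_{r+1},\qquad\sigma_i=\frac{I_{r+1}}{3n_1(r+1)} .$$

For each column $j$ they have the analogous blocks, built from $\langle y,y_j\rangle$, $P^Tx$ and $n_2$. Assumption 1 gives $A^2\preceq LK$, $K\preceq LI$ and $\mathbb EK\preceq I$. Also $\operatorname{tr}\sigma=1$ and $\langle A,\sigma\rangle=0$. For any set of points,

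$$\Big\|\sum K\Big\|\le\max\Big\{\Big\|\sum xx^T\Big\|,\Big\|\sum yy^T\Big\|\Big\}.$$

We use the matrix Chernoff bound [22]: a sum of $m'$ independent positive semidefinite $d'\times d'$ matrices, each of mean $I$ and norm at most $L$, has norm above $2m'$ with probability at most $d'(e/4)^{m'/L}$. Thus $p_0$, and the probability that either Gram bound in the theorem fails, are each at most $d(e/4)^{m/L}$.

Apply Lemma 1 with $\Lambda=12\log(20L)$ and $u=cm/(\alpha L)$. The ratio $(\beta-u)/m$ decreases in $m$. At equality in (2), $\beta-u$ is at most a constant multiple of $\log(eC)\log(eL)\log(e\alpha\log(eL))$. So for small $c$ and large $C$, with probability at least $1-2e^{-u}$, both Gram bounds hold and

$$\alpha\mathbb E\phi_\rho^2\le512\,\alpha\hat{\mathbb E}\phi_\rho^2+\tfrac1{420} \tag{19}$$

for all $\rho$ covered by the lemma. We work on this event.

Take $H,\Gamma_1,\Gamma_2,s$ as in Definition 1. Put $\bar s=\operatorname{tr}\Gamma_1+\operatorname{tr}\Gamma_2+s$, and let $\mathcal D$ be the empirical average in that definition. Scale all four objects by a common factor so that $\nu(H)+\bar s=1$. Choose an optimal decomposition (17), and let $\rho-\sigma$ have the blocks

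$$\begin{pmatrix}(ZZ^T)^{1/2}+\Gamma_1&Z\\Z^T&(Z^TZ)^{1/2}+\Gamma_2\end{pmatrix},\qquad\frac{\sqrt\alpha}{n_1\|z_i\|}\begin{pmatrix}\|z_i\|\\z_i\end{pmatrix}\begin{pmatrix}\|z_i\|\\z_i\end{pmatrix}^T,$$

together with the analogous column blocks. A block with $z_i=0$ is zero. Then

$$\rho\succ0,\qquad\operatorname{tr}\rho\le3,\qquad a_\rho=x^THy,\qquad g_\rho\ge x^T\Gamma_1x+y^T\Gamma_2y+s .$$

In particular $\hat{\mathbb E}\phi_\rho^2\le\mathcal D$. Since $\|z_i\|,\|z_j'\|\le1/\delta$, we have $\rho\preceq(20L)^4\sigma$. The two matrices commute, so $\mathrm{KL}(\rho\|\sigma)\le\Lambda$ and (19) applies.

The weight $g_\rho$ is the sum of a nonnegative function of $x$ and a nonnegative function of $y$, and $\mathbb Eg_\rho\le4$. Hence $\mathbb E[\xi^2g_\rho]\le4\alpha$ for every admissible $\xi$. By (9), Cauchy–Schwarz and (19),

$$\psi(H)\le2\sqrt{\alpha\mathbb E\phi_\rho^2}+\alpha\mathbb E\phi_\rho^2\le\tfrac1{20}+21\alpha\mathbb E\phi_\rho^2\le\tfrac1{10}+C_3\alpha\mathcal D,$$

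where $C_3=21\cdot512$. Undoing the scaling gives $\psi(H)\le(\nu(H)+\bar s)/10+C_3\alpha\mathcal D$. Substituting (18),

$$\tfrac{24}{49}\psi(H)\le\tfrac5{49}\|H_\perp\|_*+\tfrac1{10}\bar s+C_3\alpha\mathcal D .$$

With $C_0=9C_3$ this gives $\psi(H)\le\Theta/4$. Then (18) gives $\|P^THQ\|_*\le\Theta/4$ and $\nu(H)\le3\Theta$, which prove the WNSP. □

Theorem 1 follows from Theorems 2 and 3, with $\varepsilon=1/(2000C_0)$ and $C$ enlarged to at least $8/\varepsilon^6$. The event in Theorem 3 involves $W^*$ only through $P$ and $Q$. It therefore covers all spectra and all permitted $p,k,\eta$ simultaneously.

## 4. CONCLUSION

For arbitrary incoherent features and an incoherent target, the objective (1) has only exact local minima at a sample size nearly linear in $rd$, with no dependence on $\kappa$ or $n$. For $\eta>0$ it is smooth everywhere, and any method that converges to a second-order stationary point recovers $W^*$ to an accuracy proportional to $\eta$.

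The bound exceeds the lower bound of [4] by the factor $\log(\mu_0r\log(\mu_1d))$, which is doubly logarithmic when $\mu_0r$ is polylogarithmic. We do not know whether this factor can be removed here, as it has been for convex ordinary completion [5, 6]. We also do not know whether the same guarantee is possible without slack columns. The constants have not been optimized.
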